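\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{cmt}{Comment}

\begin{document}

\title{A short proof of the PSPACE hardness of approximating the
feedback capacity of Markov channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is shown, directly from the definition of PSPACE, that telling
capacity $0$ from capacity $1$ is PSPACE-hard for time-invariant
finite-state Markov channels with binary input and output, a known
initial state and perfect feedback. This gives a short proof of
Agarwal's theorem on the hardness of approximating feedback capacity.
\end{abstract}

\section{Introduction}

This paper gives a short proof of a theorem of Agarwal \cite{Ag17}:
given the transition table and the initial state of a time-invariant
finite-state Markov channel, it is PSPACE-hard to compute its capacity
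with perfect feedback to within $0.1$ bits. The hard channels built here
differ from those of \cite{Ag17}. They have binary input and output and
capacity exactly $0$ or $1$, so $0.1$ can be replaced by any constant
below $\frac12$.

The idea is as follows. A channel with polynomially many states cannot
store the tape of a polynomial-space Turing machine, but it can store
the control state, the head position and one cell. The encoder is
therefore asked to supply each bit that the machine reads, and the
channel checks these bits at one secretly chosen cell. If the simulated
machine accepts, the channel becomes noiseless. Until then it outputs
zeros, so the feedback does not reveal the cell. When the true
computation accepts, an honest encoder gets a noiseless channel.
Otherwise every encoder has a fixed positive chance of producing nothing
but zeros.

The proof in \cite{Ag17} passes through the PSPACE-completeness of
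quantified Boolean formulas, their reduction to partially observed
decision processes \cite{PT}, and the ergodic behaviour of a chain with
two exponentially long time scales. The proof of Theorem~\ref{main}
below needs none of these, and it uses no coding theorem or entropy
estimate. The reader needs only the definitions of a Turing machine and
of capacity.

\section{Literature survey}

In \cite{PT}, partially observed Markov decision processes are proved
PSPACE-hard by checking one secretly drawn clause of a quantified
formula. In \cite{Ag17}, that process is turned into a channel with one
noiseless state and one useless state, which return to the start at
different rates. The secret check and these two states are kept here.
The two rates appear only in the variant in Section~\ref{comments}.

In \cite{Koz}, it is proved PSPACE-complete to decide whether several
finite automata accept a common word, by letting each automaton check
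one tape position of a computation. Lemma~\ref{cell} is a version of
that argument. Choosing the checked position secretly and at random is
a known device in space-bounded interactive proofs \cite{Con,DS}.

In \cite{EP}, capacity without feedback is shown to be impossible to
approximate by any algorithm, using a probabilistic automaton which
switches a noiseless channel on and off. It is remarked there, as an
obstacle to be removed, that a fixed chance of being trapped in a useless
state makes the capacity zero. That effect is the basis of
Lemma~\ref{no}. In the appendix of \cite{Ag18}, an uncomputability proof
is outlined for a variable-rate capacity with partial state information,
starting from the undecidability theorem of \cite{MHC}. It uses an
absorbing noiseless state, and observes that being told of arrival there
does not help the encoder to arrive. This observation also enters
Lemma~\ref{no}. In \cite{GBSP}, feedback capacity is shown not to be a
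computable function of computable real channel parameters, which is a
different input model from the rational tables considered here.

What is contributed here is the combination of these ideas into a direct
proof. No result of the papers above is used.

\section{The result}

The channel is described first. Three lemmas and the theorem follow.

\subsection{Channel construction and reliable communication}

A \emph{time-invariant Markov channel} has finite input, output and state
sets, and an initial state known at both ends. At every use, in state $s$
and on input $x$, it outputs $y$ and moves to state $s'$ with probability
$P(y,s'\mid x,s)$. It is presented as a table of rational numbers written
in binary.

In a code of length $N$ with perfect feedback, each of the $N$ inputs is
a function of the message and the earlier outputs, and the decoder
guesses the message from the $N$ outputs. The message is uniformly
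distributed. A rate $R\ge0$ is \emph{achievable} if there are such codes
with $\lceil 2^{NR}\rceil$ messages whose error probability tends to $0$
as $N\to\infty$. The \emph{capacity} is the supremum of the achievable
rates. Randomized codes do no better, since their randomness can be fixed
at its best value.

Fix a language $L$ in PSPACE and a deterministic one-tape machine $M$
which decides it in polynomial space. By writing tape symbols as blocks
of bits, take the tape alphabet to be $\{0,1\}$. On an instance $w$, the
machine starts in a non-accepting control state $a_0$, with its head on
cell $1$ of a tape $u_1\cdots u_n$, and never leaves these $n$ cells.
This initial tape is computable from $w$ in polynomial time. So that a
step is always defined before acceptance, number the cells modulo $n$,
and let a rejecting machine idle forever.

The channel $W_w$ has input and output alphabet $\{0,1\}$. Its states are
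the initial state $s_0$, a good state $G$, a dead state $D$, and the
tuples $(a,j,i,b)$. Here $a$ is a non-accepting control state, $j$ is the
head position, $i$ is the \emph{watched} cell, and $b$ is the bit in that
cell. The output equals the input in state $G$, and is $0$ in every other
state. The transitions are these.
\begin{enumerate}
\item From $s_0$, the channel draws $i$ uniformly from $\{1,\dots,n\}$
and moves to $(a_0,1,i,u_i)$.
\item From $(a,j,i,b)$ on input $x$, it moves to $D$ if $j=i$ and
$x\ne b$. Otherwise it carries out the step which $M$ takes on reading
$x$ in control state $a$: it replaces $b$ by the written bit if $j=i$,
and then updates $a$ and $j$. If this step accepts, it moves to $G$
instead.
\item The states $G$ and $D$ are never left.
\end{enumerate}
There are $O(n^2)$ states and every probability is $0$, $1$ or $1/n$, so
the table of $W_w$ is computable from $w$ in polynomial time.

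Once $i$ has been drawn, the channel is deterministic. Write
$\sigma_i(z)$ for the state reached when $i$ is drawn and the word $z$ is
then sent.

\subsection{Lemmas, theorem and proofs}

\begin{lemma}\label{cell}
\textup{(a)} If $w\in L$, there is a word $v$ such that $\sigma_i(v)=G$
for every $i$.

\textup{(b)} If $w\notin L$ and $\sigma_i(z)=G$ for some $i$, then
$\sigma_{i'}(z)=D$ for some $i'$.
\end{lemma}

\begin{proof}
Let $r_1,r_2,\dots$ be the bits which $M$ reads in its run on $w$.
Suppose that the inputs after the draw are these bits. By induction on
the number of steps, whichever cell is watched, the channel holds the
true control state, head position and content of that cell. It never
moves to $D$, and it moves to $G$ exactly when $M$ accepts. This proves
(a), with $v$ the word read up to acceptance.

In (b), the run is infinite and no prefix of $r_1r_2\cdots$ leads to $G$.
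So there is a first $t$ with $z_t\ne r_t$. Let $i'$ be the cell which $M$
reads at step $t$. Then $\sigma_{i'}(z_1\cdots z_{t-1})$ has the form
$(a,i',i',r_t)$, and the input $z_t$ sends it to $D$.
\end{proof}

\begin{lemma}\label{yes}
If $w\in L$, the capacity of $W_w$ is $1$.
\end{lemma}

\begin{proof}
Send any bit, then $v$, then the message uncoded. By
Lemma~\ref{cell}(a), this conveys $N-|v|-1$ bits in $N$ uses without
error. As $v$ does not depend on $N$, every rate below $1$ is achievable.
No rate above $1$ is achievable, because there are only $2^N$ output
words.
\end{proof}

\begin{lemma}\label{no}
If $w\notin L$, the capacity of $W_w$ is $0$.
\end{lemma}

\begin{proof}
Take a feedback code of length $N$ with $K\ge2$ messages, and fix a
message. Let $z$ be the word which the encoder sends in uses $2,\dots,N$
if every output fed back is $0$. By Lemma~\ref{cell}(b), some cell $i$
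has $\sigma_i(z)\ne G$. Since $G$ is never left, no prefix of $z$ leads
to $G$ for this cell either. If this cell is drawn, then by induction on
time the encoder does send $z$ and every output is $0$.

Thus every message produces the all-zero output with probability at
least $1/n$. The decoder's guess on this output is wrong for all messages
but one. The error probability is therefore at least
\[
\frac{K-1}{K}\cdot\frac1n\ \ge\ \frac1{2n},
\]
whatever $N$ is. So no positive rate is achievable.
\end{proof}

\begin{thm}\label{main}
For every fixed $0\le e<\frac12$, and in particular for $e=0.1$, it is
PSPACE-hard to compute to within $e$ bits per use the capacity with
perfect feedback of a given time-invariant Markov channel. This holds
even for channels with binary input and output whose capacity is either
$0$ or $1$.
\end{thm}

\begin{proof}
By Lemmas~\ref{yes} and~\ref{no}, a number within $e$ of the capacity of
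$W_w$ exceeds $\frac12$ if and only if $w\in L$. The map $w\mapsto W_w$
takes polynomial time, and $L$ was an arbitrary language in PSPACE.
\end{proof}

\section{Comments}\label{comments}

\begin{cmt}
For binary output, the range of $e$ cannot be enlarged: the answer
$\frac12$ is always within $\frac12$ of the capacity.
\end{cmt}

\begin{cmt}
The code in Lemma~\ref{yes} ignores the feedback, so Theorem~\ref{main}
also holds for capacity without feedback.
\end{cmt}

\begin{cmt}
The channel $W_w$ has absorbing states, whereas the channels of
\cite{Ag17} always return to their initial state, and it is remarked
there that other starting states can be allowed. Both features can be
added to $W_w$, with one more output symbol, by borrowing the two return
rates of \cite{Ag17}. The next theorem records this. It is not needed for
Theorem~\ref{main}.
\end{cmt}

\begin{thm}\label{reset}
Fix $0<\epsilon<\frac12$. Consider time-invariant Markov channels with
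two input and three output symbols, in which every state moves to one
common state $s_0$ with positive probability under every input. For these
channels it is PSPACE-hard to distinguish between feedback capacity at
least $1-\epsilon$ from every starting state, and feedback capacity at
most $\epsilon$ from every starting state.
\end{thm}

\begin{proof}
Let $h$ be the binary entropy function, and fix a rational
$0<\eta<\frac14$ with $h(2\eta)+2\eta\le\epsilon$. If $M$ has $c$ control
states, it has $B=cn2^n$ configurations. Put $p=\eta/B$ and $q=p^2/n$;
these numbers have polynomially many bits. Change $W_w$ in two ways. In
state $s_0$, the output is a new symbol $*$. At each use, the next state
is \emph{reset} to $s_0$, with probability $q$ if the present state is
$D$ and with probability $p$ otherwise. Let the starting state be
arbitrary.

\emph{Suppose $w\in L$.} An accepting run repeats no configuration, so
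$|v|+1\le B$. The encoder waits for the first $*$, which takes an almost
surely finite time. After each $*$ it sends $v$, and then sends the
undelivered message bits in order, until the next $*$ appears. Every
output other than $*$ which comes more than $|v|$ uses after the latest
$*$ is then a correct message bit, and both ends know which outputs these
are. So each $*$ costs at most $B$ uses. After the first $*$ the channel
never visits $D$, so each later output is $*$ independently with
probability $p$. By the law of large numbers, the capacity is at least
$1-Bp=1-\eta\ge1-\epsilon$.

\emph{Suppose $w\notin L$.} Fix a code of length $N$. Let $g$ and $d$ be
the expected numbers of stays (maximal runs of consecutive uses) in $G$
and in $D$ during the $N$ uses.

Condition on the message and on the history up to a visit to $s_0$. Until
the channel resets or reaches $G$, the later outputs are $0$, so the later
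inputs follow a fixed word $z$. Suppose that $G$ can be reached by time
$N$ without a reset, and let $k$ be the length of the shortest prefix of
$z$ which leads to $G$ for some cell. To reach $G$, the channel must
escape a reset in at least $k+1$ uses outside $D$, which has probability
at most $(1-p)^{k+1}$. By Lemma~\ref{cell}(b), the same prefix leads to
$D$ for some cell. So $D$ is reached by time $N$ without a reset with
probability at least $(1-p)^{k+1}/n$. In all cases, then, this visit to
$s_0$ is at most $n$ times as likely to give a stay in $G$ as a stay in
$D$. Summing over visits, and allowing one stay before the first visit,
gives $g\le nd+1$.

Every stay in $D$ but the last ends with a reset from $D$, so
$d\le qN+1$. A stay in $G$ has mean length at most $1/p$, and the
expected number of outputs $*$ is at most $pN+1$. Hence the expected
number of outputs other than $0$, written $\theta N$, satisfies
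\[
\theta N\ \le\ \frac{n(qN+1)+1}{p}+pN+1\ =\ 2pN+O(1)
\qquad (N\to\infty).
\]
A ternary symbol which differs from $0$ with probability $\alpha$ has
entropy at most $h(\alpha)+\alpha$. By subadditivity and concavity, the
output word has entropy at most $N(h(\theta)+\theta)$. This also bounds
its mutual information with the message. By Fano's inequality, the
capacity is at most $h(2p)+2p\le h(2\eta)+2\eta\le\epsilon$.
\end{proof}

\section{Importance of the result}

The proof shows how little is needed to make capacity hard to
approximate. The channel $W_w$ makes one hidden random choice among $n$
possibilities, and is deterministic afterwards. The hardness comes from
deciding whether a single input word, possibly exponentially long, works
for all $n$ possibilities at once.

\section{Recap and research directions}

By letting a channel check one secret tape cell, it was shown that
telling feedback capacity $0$ from feedback capacity $1$ is PSPACE-hard
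for binary Markov channels with a known initial state. With a third
output symbol and rare resets, almost the same gap was obtained from
every starting state.

The reset probabilities in Theorem~\ref{reset} are exponentially small,
as are those in \cite{Ag17}. The present argument does not determine how
hard the approximation is when every state resets with at least
inverse-polynomial probability.

\end{document}
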